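# Prune, Refit, Repeat: The Round Complexity of Learning Halfspaces from Noisy Labels with Statistical Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank Pruning handles class-conditional label noise with a constant number of fits. We ask how many sequential rounds are needed when the true labels come from a halfspace with margin $\gamma$ in $d$ dimensions, under an arbitrary distribution. We allow $B$ statistical queries of tolerance $1/B$ and count only the batches that involve labels, which we call *passes*.

Let $B=d^A$ for a sufficiently large constant $A$, and let $\gamma\ge\exp(-d^{c})$ for a small constant $c=c(A)>0$. For a fixed small error, with both class priors and $1-\rho_0-\rho_1$ bounded below, we prove that
$$\Theta\big(1+\log(1/\gamma)/\log B\big)$$
passes are necessary and sufficient. The upper bound is a polynomial-time prune-and-refit algorithm that also estimates the unknown noise rates $\rho_0,\rho_1$. The lower bound allows any output classifier. It shows that general halfspaces need $d^{\Omega(1)}$ passes even to reach error $0.49$.

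When both noise rates are positive constants, $d^{\Omega(1)}$ rounds remain necessary if each round may solve polynomially many bounded convex fitting problems, with arbitrary features and pruning, to inverse-polynomial accuracy. If the feature distribution is known exactly, error below $1/d$ still needs $\Omega(\sqrt{\log d}/\log\log d)$ passes.

## 1 Introduction

Picture an archivist who must sort a crate of photographs into two piles. The captions are held by a distant colleague, and many are wrong. She can examine the photographs at home, but she can consult the captions only by post. Since no single caption can be trusted, she asks for tallies: among photographs of this kind, what fraction is captioned positive? One letter can hold many such questions. How many letters must she send?

Methods for noisy labels are in her position. They fit a classifier, use it to decide which examples to keep, and fit again. Rank Pruning (Northcutt, Wu and Chuang, 2017) does this once, so it costs a constant multiple of one fit. Its guarantee assumes that the first fit already ranks every positive example above every negative one. When that assumption fails, the natural remedy is to repeat the procedure.

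We study how often it must be repeated for linearly separable classes. In the statistical query model, each pass over the labels can improve the effective margin by a factor polynomial in the query budget, and in the worst case by no more. A constant number of passes therefore suffices for inverse-polynomial margins and fails for superpolynomially small ones.

The upper bound *sets aside the confident examples and magnifies the rest*. For a suitable convex loss, almost all confident predictions are correct, and the other examples lie close to the true boundary. Whitening those examples enlarges their margin.

The lower bound releases *one key per pass*. We build a halfspace from a chain of secret keys. The examples that reveal a key carry labels that are masked by the previous key.

### 1.1 Related Work

#### 1.1.1 Learning with Noisy Labels

Kearns (1998) introduced statistical queries as a general way to tolerate random label noise. Blum et al. (1998) learned noisy halfspaces in polynomial time under every distribution, and Ralaivola et al. (2006) reduced class-conditional noise to symmetric noise.

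Our algorithm borrows several ingredients. Alternating outlier removal with classification of a confident region appears in Blum et al. (1998) and Diakonikolas, Gouleakis and Tzamos (2019). Rescaling to enlarge a margin appears in Dunagan and Vempala (2008). We correct labels as in Natarajan et al. (2013), and use a loss that sees labels only through one mean vector (Patrini et al., 2016). What we add is a polynomial gain in margin from a single pass.

Long and Servedio (2010) showed that label noise defeats convex potential minimization. Their result concerns one objective. Theorem 8 concerns adaptive sequences of objectives, with any pruning in between.

#### 1.1.2 Adaptivity

The closest work is Daniely and Feldman (2019). They prove that halfspaces need exponential resources if all label-dependent queries are fixed in advance. They also give a one-pass algorithm with resources polynomial in $1/\gamma$. Dagan and Feldman (2020) prove an exponential lower bound for fully non-adaptive algorithms, even with a large margin. Long and Servedio (2013) prove multi-round lower bounds for black-box boosting. We know of no earlier multi-round statistical query lower bound for halfspaces that allows an arbitrary output classifier.

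Our chain iterates the masking idea of Kasiviswanathan et al. (2011), who separated two rounds from one with a parity-based class. The masks resemble Regev's (2009) ciphertexts. Writing decryption with polynomial thresholds goes back to Klivans and Sherstov (2009). Lowering the degree by handling only the typical values of a sum is used by Daniely (2016) and Diakonikolas and Kane (2022). There the atypical examples become label noise. Here they reveal the next key, so the target remains an exact halfspace.

### 1.2 Contributions

We prove the following, with polynomial query budgets in the lower bounds.

- A prune-and-refit algorithm learns the classifier and both noise rates in $2+\lfloor\log(1/\gamma)/\log M\rfloor$ passes, with resources polynomial in a parameter $M$ of our choice (Theorem 2).
- This number of passes is optimal up to a constant factor for margins down to $\exp(-d^{c})$, when the features are also accessed through queries (Theorem 5 and Corollary 6).
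- Two-sided noise lets a bounded convex fit be computed in logarithmically many passes. The lower bound therefore extends to convex pipelines, at the loss of a factor $\log d$ (Theorem 8).
- No constant number of passes reaches error below $1/d$, even with complete knowledge of the feature distribution (Theorem 9).

## 2 Framing the Round Complexity Problem

Examples $x$ are drawn from a distribution $\mathcal D$ on the unit ball of $\mathbb R^d$. The hidden label is $y=\operatorname{sign}(w\cdot x)$ for a unit vector $w$. The instance has *margin* $\gamma$ if $|w\cdot x|\ge\gamma$ almost surely. The error of a classifier $h$ is $P(h(x)\ne y)$.

The observed label $s\in\{\pm1\}$ is $y$ flipped with probability $\rho_1$ when $y=1$ and $\rho_0$ when $y=-1$, independently of $x$ given $y$. Write $\Delta=1-\rho_0-\rho_1>0$ and $b=\rho_0-\rho_1$. Then
$$E[s\mid x]=\Delta y+b.\tag{1}$$

**Query.** A query is a function $\phi(x,s)\in[-1,1]$. It is *unlabeled* if it does not depend on $s$. An algorithm with *budget* $B$ makes at most $B$ queries. Any number within $1/B$ of $E\phi$ is a valid answer. The tolerance models sampling error.

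**Pass.** A pass is a batch of queries, all chosen before any is answered. Before, between and after passes, the algorithm may ask unlabeled queries with full adaptivity. These count toward the budget but are not passes.

**Fit.** A fit specifies a compact convex subset $\Theta$ of the unit ball of $\mathbb R^n$, with $n\le B$, and an integrable loss $\ell(\theta;x,s)$ that is convex and 1-Lipschitz in $\theta\in\mathbb R^n$. A valid answer is any $\theta\in\Theta$ whose expected loss is within $1/B$ of the minimum over $\Theta$. Polynomial norm and Lipschitz bounds are absorbed by rescaling and enlarging $B$.

**Convex round.** A convex round is a batch of fits and queries. Fits count toward the budget. Those that ignore $s$ may also be requested adaptively between rounds.

A loss may include any feature map and any pruning weights, even weights that depend on $s$. Consider Rank Pruning as a population procedure, with a norm-bounded convex learner and thresholds on a polynomial grid. It takes four convex rounds: the first fit, the class means of its output, a batch of threshold counts, and the refit.

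An algorithm must succeed for every valid choice of answers. **Goal 1** is to learn $y$, $\rho_0$ and $\rho_1$ in few passes. **Goal 2** is to show that fewer cannot suffice. All proofs are in the Appendix.

## 3 Pruning and Refitting

### 3.1 What One Fit Reveals

Let $\nu$ be a measure of mass at most one on the unit ball. It represents the examples that remain, in the current coordinates $z$. Let $y=\operatorname{sign}(w\cdot z)$, where $w$ may now have any norm. With $\psi(t)=\sqrt{1+t^2}$, define
$$J(\theta)=\int\psi(\theta\cdot z)\,d\nu-\theta\cdot\mu+\tfrac12\eta^2\|\theta\|^2.\tag{2}$$
Labels enter only through the vector $\mu$.

**Lemma 1.** *Suppose $\|\mu-\int yz\,d\nu\|\le\eta$ and $\|\nabla J(\theta)\|\le\eta$. For every $S\ge1$,*
$$\nu\{y\,\theta\cdot z\le-S\}\le\frac1S,\qquad \int_{|\theta\cdot z|<S}(w\cdot z)^2\,d\nu\le20S^2\eta\|w\|^2 .$$

The first inequality says that confident predictions are rarely wrong. The second says that the remaining examples are thin in the direction of $w$.

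### 3.2 The Algorithm

Given $\gamma$, an accuracy $\varepsilon$, a lower bound $\Delta_0$ on $\Delta$, and $M\ge2$, set
$$R=1+\Big\lfloor\frac{\log(1/\gamma)}{\log M}\Big\rfloor,\qquad S=\frac{16R}{\varepsilon^3},\qquad \eta=\frac1{23\,dM^2S^3}.$$

**Algorithm 1**

**Part 1. Prune and refit.** Run the following in parallel for every $(\hat\Delta,\hat b)$ in a grid of spacing $\eta\Delta_0/4$ in $[\Delta_0,1]\times[-1,1]$. Start with $L=I$ and with $K$ the unit ball. Repeat $R$ times, writing $z=Lx$.

1. In one pass, compute $\mu$ within $\eta/2$ of $E[\mathbf 1_K(s-\hat b)z]/\hat\Delta$.
2. Let $\nu$ be the law of $z$ restricted to $x\in K$. Find $\theta$ with $\|\nabla J(\theta)\|\le\eta$.
3. Predict $\operatorname{sign}(\theta\cdot z)$ on the points of $K$ with $|\theta\cdot z|\ge S$, and remove them from $K$.
4. For $\Sigma=E[\mathbf 1_Kzz^\top]$, compute $\hat\Sigma$ with $\Sigma+\eta I\preceq\hat\Sigma\preceq\Sigma+3\eta I$.
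5. Factor $dS\hat\Sigma=CC^\top$, replace $L$ by $C^{-1}L$, and remove from $K$ all $x$ with $\|Lx\|>1$.

Predict $+1$ wherever no prediction was made. This gives one classifier per grid point.

**Part 2. Select and count.** In one more pass, choose the classifier $h$ with the largest estimated covariance with $s$. Return $h$, with estimates $\hat\rho_1$ of $P(s=-1\mid h=1)$ and $\hat\rho_0$ of $P(s=1\mid h=-1)$.

**Theorem 2.** *Suppose the instance has margin $\gamma$, $\Delta\ge\Delta_0$, and each class has probability at least $\varepsilon$. Algorithm 1 uses $R+1$ passes. Its budget and number of arithmetic operations are polynomial in $d,M,R,1/\varepsilon$ and $1/\Delta_0$. Its output has error at most $\varepsilon$, and $|\hat\rho_i-\rho_i|\le\varepsilon$ for $i=0,1$.*

Answering each query with a fresh sample average gives the same guarantee, with high probability, from polynomially many noisy examples.

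### 3.3 A Simple Summary

Each repetition fits a classifier, accepts its confident predictions, and whitens what is left. Whitening multiplies the margin of the remaining examples by at least $M$. A margin cannot exceed one, so nothing remains after $R$ repetitions. All guesses for the noise rates share the same passes, and one last pass chooses among them.

## 4 Lower Bounds

The algorithms in this section may be randomized, may use unlimited computation, and may know the noise rates. Expected error is over the algorithm's coins, against a suitable rule for giving valid answers.

### 4.1 Chains of Locks

A *lock* consists of a finite set $Z$, a feature map $\Phi:Z\to[0,1]^N$, a reference distribution $U$ on $Z$, and a random key $v$. Each key determines a distribution $P_v$ on $Z$ and a function $\chi_v:Z\to\{-1,0,1\}$. We require two properties, with parameters $\lambda\in(0,1]$ and $\delta$.

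**Linearity.** There are $a_v,p_v\in\mathbb R^N$ of $\ell_1$ norm at most one such that, on the support of $P_v$,
$$\chi_v=0\ \Rightarrow\ a_v\cdot\Phi\ge\lambda,\qquad \chi_v\ne0\ \Rightarrow\ a_v\cdot\Phi=0\ \text{ and }\ \chi_v\,p_v\cdot\Phi\ge\lambda .$$

**Hiding.** For every fixed $\phi:Z\to[-1,1]$,
$$E_v\big|E_{P_v}\phi-E_U\phi\big|\le\delta,\qquad E_v\big|E_{P_v}[\chi_v\phi]\big|\le\delta .$$

To chain $r$ locks, draw independent keys $v_1,\dots,v_r$. An example consists of independent blocks $z_j\sim P_{v_j}$. Put $\chi_j=\chi_{v_j}(z_j)$, with $\chi_0=1$ and $\chi_{r+1}=0$. Define
$$j^*=\min\{j\ge1:\chi_j=0\},\qquad y=\chi_{j^*-1}.\tag{3}$$
The feature vector $x$ lists $\Phi(z_{j-1})\otimes\Phi(z_j)/\sqrt d$ for $j=1,\dots,r+1$, padded with zeros to dimension $d\ge(r+1)N^2$. Here $\Phi(z_0)$ and $\Phi(z_{r+1})$ mean the scalar $1$. Thus $\|x\|\le1$.

**Lemma 3.** *For all keys, (3) is a halfspace in $x$ with margin $(\lambda^2/4)^{r+1}/\sqrt d$. Let $\alpha=E_vP_v(\chi_v\ne0)$. Averaged over the keys, every algorithm with budget $B$ and at most $r-1$ passes has expected error at least $\alpha^r/2-3r\delta B^2$.*

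### 4.2 A Matching Lower Bound

A long chain needs $\alpha$ close to one. It also needs $\delta$ smaller than any prescribed inverse power of $N$. The next lock achieves both.

**Lemma 4.** *Let $q\ge4$ and $m\ge7\ln q$ be integers, let $k$ be odd with $3\le k\le m$, and put $H=(32em/k)^{2k}$. There is a lock with $N\le H$, $\lambda=1/(qH)$ and $\delta=\sqrt{2/q}$. For every key,*
$$P_v(\chi_v=0)\le2e^{-k^2/(18m)},$$
*and each of the values $\pm1$ has probability at most $1/2$.*

**Theorem 5.** *For every $A\ge1$ there is $c>0$ such that the following holds for all large $d$, with $B=d^A$, and for any noise rates. If $1\le t\le d^c$, every algorithm with budget $B$ and at most $t$ passes has expected error at least $\frac12-d^{-c}$ on some instance with margin $B^{-60t}$. Both classes of this instance have probability at least $1/4$.*

The proof also gives a $d^{\Omega(1)}$ lower bound for halfspaces over $\{0,1\}^d$.

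**Corollary 6.** *Fix $\varepsilon\in(0,1/4]$ and $\Delta_0\in(0,1]$. Let $B=d^A$ for a sufficiently large constant $A$, let $d$ be large, and let $\exp(-d^{c})\le\gamma\le1$, with $c$ from Theorem 5. The number of passes needed for error $\varepsilon$ on all instances covered by Theorem 2 is*
$$\Theta\Big(1+\frac{\log(1/\gamma)}{\log B}\Big),$$
*with absolute implied constants.*

### 4.3 Arbitrary Convex Fits

A convex solver might consult the labels many times internally. Two-sided noise limits what it can gain. Both labels have positive probability at every point, so the curvature of the loss is known up to a constant factor without looking at labels.

**Lemma 7.** *Let $\rho=\min(\rho_0,\rho_1)>0$. A convex round with budget $B$ can be simulated by $\lceil\rho^{-1}\ln(32B)\rceil$ passes with budget polynomial in $B/\rho$.*

**Theorem 8.** *Fix $A\ge1$ and positive noise rates. There are $c,C>0$ such that the following holds for large $d$ and $1\le t\le d^c$. Every algorithm with budget $d^A$ and at most $t$ convex rounds has expected error at least $\frac12-d^{-c}$ on some instance with margin $\exp(-Ct\ln^2d)$.*

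In this model, repeating Rank Pruning $d^{o(1)}$ times does not even weakly learn general halfspaces, whatever convex loss, features or pruning rule it uses.

### 4.4 A Known Feature Distribution

Theorem 5 restricts access to the features as well as the labels. A superconstant bound survives without that restriction.

**Theorem 9.** *For every $A\ge1$ there is $c>0$ such that, for all large $d$, a single distribution $\mathcal D$ has the following property for any noise rates. Every algorithm that knows $\mathcal D$, has budget $d^A$, and uses at most $c\sqrt{\ln d}/\ln\ln d$ passes has expected error at least $1/d$ for some halfspace.*

## 5 Discussion

The results support learning with confident examples and show its cost. One variant of the idea uses the optimal number of passes up to a constant factor. That number is constant for inverse-polynomial margins, but it can be polynomial in the dimension.

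The lower bounds have the usual scope of statistical query bounds. They apply to procedures that tolerate inverse-polynomial perturbations of their averages and objectives. The pass bounds hold even at zero noise. Noise is the reason for working with averages, since on a clean sample one exact linear program learns any halfspace. Exact computations on raw samples and global optimization of non-convex losses are not covered.

Two gaps remain. For convex rounds, our bounds differ by a factor $\log d$. For a known feature distribution, we do not know whether polylogarithmically many passes always suffice.

# Appendix

## A Proofs

### A.1 Proof of Lemma 1

Write $t=\theta\cdot z$. The two hypotheses give
$$\Big\|\int(y-\psi'(t))z\,d\nu-\eta^2\theta\Big\|\le2\eta.\tag{4}$$
Take the inner product with $-\theta$ and use $t\psi'(t)=\psi(t)-1/\psi(t)\ge|t|-1$. This yields
$$(\eta\|\theta\|-1)^2+\int(|t|-yt)\,d\nu\le2 .$$
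The integrand is nonnegative, and it is at least $2S$ where $yt\le-S$. This proves the first claim and shows that $\eta\|\theta\|\le3$.

Now take the inner product in (4) with $w$. Since $y\,w\cdot z=|w\cdot z|$,
$$\int(1-y\psi'(t))\,|w\cdot z|\,d\nu\le5\eta\|w\| .$$
The integrand is nonnegative. Where $|t|<S$,
$$1-y\psi'(t)\ge\frac{1-\psi'(t)^2}2=\frac1{2(1+t^2)}\ge\frac1{4S^2}.$$
The second claim follows from $(w\cdot z)^2\le\|w\|\,|w\cdot z|$. ∎

### A.2 Proof of Theorem 2

**Resources.** We always have $\|Lx\|\le1$ on $K$, so all required expectations can be estimated coordinatewise with inverse-polynomial tolerance. In step 4, take a symmetric estimate of $\Sigma$ with operator error at most $\eta$ and add $2\eta I$.

For step 2, $J$ is 2-smooth. Start at zero and estimate gradients within $\eta/4$ by unlabeled queries. Stop when the estimate has norm at most $3\eta/4$. Otherwise, a gradient step of size $1/3$ lowers $J$ by at least $\eta^2/16$. Since $J(0)\le1$, $J\ge-\|\mu\|^2/(2\eta^2)$ and $\|\mu\|\le3/\Delta_0$, this takes polynomially many steps at every grid point. Only step 1 and Part 2 use labels.

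**One candidate is accurate.** Consider a grid point within $\eta\Delta_0/4$ of $(\Delta,b)$ in each coordinate. By (1), $E[(s-\hat b)/\hat\Delta\mid x]$ is within $\eta/2$ of $y$. Hence Lemma 1 applies in each repetition, with normal vector $w_L=L^{-\top}w$.

Step 3 mislabels mass at most $1/S$. Step 5 removes mass at most $1/S$ by Markov's inequality, because
$$E[\mathbf 1_K\|C^{-1}z\|^2]=\frac{\operatorname{tr}(\hat\Sigma^{-1}\Sigma)}{dS}\le\frac1S .$$
The new normal vector is $C^\top w_L$, and Lemma 1 gives
$$\|C^\top w_L\|^2=dS\,w_L^\top\hat\Sigma w_L\le dS(20S^2+3)\eta\|w_L\|^2\le\|w_L\|^2/M^2 .$$
After $R$ repetitions, each $x\in K$ satisfies $|w\cdot x|=|w_L\cdot Lx|\le M^{-R}<\gamma$. So $K$ has probability zero, and this candidate has error at most $2R/S=\varepsilon^3/8$.

**Selection.** For any classifier $h$, (1) gives $\operatorname{Cov}(s,h)=\Delta\operatorname{Cov}(y,h)$. Also,
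$$\operatorname{Var}(y)-\operatorname{Cov}(y,h)=2E\big[|y-Ey|\,\mathbf 1\{h\ne y\}\big].$$
Since $2\varepsilon\le|y-Ey|\le2$, the right side lies between $4\varepsilon P(h\ne y)$ and $4P(h\ne y)$. Estimate every $\operatorname{Cov}(s,h)$ within $\Delta_0\varepsilon^3/4$. The selected classifier then satisfies $4\varepsilon P(h\ne y)\le\varepsilon^3/2+\varepsilon^3/2$, so its error is at most $\varepsilon^2/4$.

It follows that $P(h=1)\ge3\varepsilon/4$ and
$$|P(s=-1\mid h=1)-\rho_1|\le P(y=-1\mid h=1)\le\varepsilon/3 .$$
This conditional probability is determined by $E[s]$, $E[h]$ and $E[sh]$. The last pass therefore estimates it within $\varepsilon/3$ at polynomial cost. The argument for $\rho_0$ is symmetric. ∎

### A.3 Proof of Lemma 3

**The halfspace.** Put $\vartheta=\lambda^2/4$, $a_j=a_{v_j}\cdot\Phi(z_j)$ and $p_j=p_{v_j}\cdot\Phi(z_j)$, with $p_0=a_{r+1}=1$. All these numbers lie in $[-1,1]$. The score
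$$\sum_{j=1}^{r+1}\vartheta^{j-1}p_{j-1}a_j$$
is linear in $\sqrt d\,x$, with coefficient norm at most $2$.

Terms with $j<j^*$ vanish. The term $j=j^*$ has sign $y$ and magnitude at least $\vartheta^{j^*-1}\lambda^2=4\vartheta^{j^*}$. Later terms have total magnitude at most $2\vartheta^{j^*}$. So $y$ times the score is at least $2\vartheta^{r+1}$, which gives the margin.

**Simulated answers.** Fix the algorithm's coins. We may assume that it respects its limits on queries and passes whatever answers it receives. Let $E_i$ denote expectation under $P_{v_1}\otimes\dots\otimes P_{v_i}\otimes U^{r-i}$, and put $y_j=y\,\mathbf 1\{j^*=j\}$.

Write a query as $\phi_0(x)+s\phi_1(x)$, where $|\phi_0|+|\phi_1|\le1$. By (1), its true value is
$$E_r\Big[\phi_0+\phi_1\Big(b+\Delta\sum_{j\le r+1}y_j\Big)\Big].$$
After $i$ passes, answer an unlabeled query by $E_i\phi_0$. Answer each query of pass $i+1$ by
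$$E_{i+1}\Big[\phi_0+\phi_1\Big(b+\Delta\sum_{j\le i+1}y_j\Big)\Big].\tag{5}$$
By induction, everything the algorithm does before receiving the answers to pass $i+1$ depends only on $v_1,\dots,v_i$.

**Validity.** We pass from the true value to (5) in two steps.

First drop each $y_j$ with $j\ge i+2$. Such a term is $\chi_{v_{j-1}}(z_{j-1})$ times an indicator depending on other blocks and keys. The query does not depend on $v_{j-1}$. Condition on the other keys and integrate out the other blocks. The second hiding inequality bounds the expected absolute change by $\delta$.

Then replace $P_{v_l}$ by $U$ for $l=r,r-1,\dots,i+2$. The integrand is bounded by one and does not depend on $v_l$. By the first hiding inequality, each replacement costs at most $\delta$ in expected absolute value. The same replacement argument handles unlabeled queries.

Each simulated answer thus has expected absolute error at most $2r\delta$. By Markov's inequality and a union bound, all answers are valid except with probability $2r\delta B^2$. The actual oracle gives the simulated answer whenever it is valid and the true value otherwise.

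**Error.** In the simulated run, the output $h$ does not depend on $v_r$. Hiding gives $E_v|E_r[hy_{r+1}]|\le\delta$. Moreover,
$$P(h\ne y)\ge\tfrac12\big(P(j^*=r+1)-E_r[hy_{r+1}]\big).$$
The average of $P(j^*=r+1)$ over the keys is $\alpha^r$. Subtracting the probability that the actual and simulated runs differ proves the claim. ∎

### A.4 Proof of Lemma 4

**Construction.** Let $Z=\{0,\dots,q-1\}^{m+1}$, let $U$ be uniform, and let $v$ be uniform in $\{0,1\}^m$. To sample $z=(u_0,u)$ from $P_v$, draw $u\in\{0,\dots,q-1\}^m$ and $\beta\in\{0,1\}$ independently and uniformly. Then divide with remainder:
$$v\cdot u+\beta=q\kappa+u_0 .$$
Given $v$, the point $z$ determines $\beta$ and $\kappa$. Let $W_v$ be the $k$ consecutive integers centered at an integer nearest to $E[v\cdot u/q]$. Set $\chi_v=(-1)^\beta\mathbf 1\{\kappa\in W_v\}$ on the support of $P_v$, and zero elsewhere.

Each sign has probability at most $1/2$. We have $|\kappa-v\cdot u/q|\le1$. So if $\kappa\notin W_v$, then $v\cdot u/q$ deviates from its mean by at least $k/2-1\ge k/6$. Hoeffding's inequality bounds this probability by $2e^{-k^2/(18m)}$.

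**Linearity.** Let $\Phi$ list the monomials of degree at most $2k$ in $z/q$. Then
$$N=\binom{m+1+2k}{2k}\le(2em/k)^{2k}\le H .$$
Put $\tau=(v\cdot u-u_0)/q$, which equals $\kappa-\beta/q$ on the support. Define
$$G(\xi)=\frac1{(k-1)!}\prod_{i\in W_v}(\xi-i),\qquad a=G(\tau)\,G\big(\tau+\tfrac1q\big),\qquad p=G\big(\tau+\tfrac1{2q}\big)\,G\big(\tau+\tfrac12\big).$$
In all four products, a factor with $i\ne\kappa$ has the sign of $\kappa-i$ and magnitude at least $|\kappa-i|/2$.

If $\kappa\notin W_v$, then $\prod_i|\kappa-i|\ge k!$, so $a\ge4^{-k}$.

If $\kappa\in W_v$, then one of $\tau$ and $\tau+1/q$ equals $\kappa$, so $a=0$. The two factors of $p$ with $i=\kappa$ have product
$$\frac{(-1)^\beta}{2q}\Big(\frac12-\frac\beta q\Big),$$
which has sign $\chi_v$ and magnitude at least $1/(8q)$. For some $j$,
$$\prod_{i\ne\kappa}|\kappa-i|=j!\,(k-1-j)!\ge(k-1)!/2^{k-1}.$$
Therefore $\chi_vp\ge16^{-k}/q$.

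As a polynomial in $z/q$, each linear factor has coefficient $\ell_1$ norm at most $4m$. This norm is submultiplicative, and $(k-1)!\ge(k/(2e))^k$. So $a$ and $p$ have norm at most $(8em/k)^{2k}$. Dividing by this number gives linearity with $\lambda=1/(qH)$.

**Hiding.** Take inner products in $L^2(U)$. For any family $F_v$ and any $|\phi|\le1$,
$$\big(E_v|\langle F_v,\phi\rangle|\big)^2\le E_{v,v'}|\langle F_v,F_{v'}\rangle|,\tag{6}$$
where $v'$ is an independent key. To see this standard inequality, put $\sigma_v=\operatorname{sign}\langle F_v,\phi\rangle$ and apply Cauchy–Schwarz to $\langle E_v\sigma_vF_v,\phi\rangle$.

Let $F_{v,\beta}=q\,\mathbf 1\{u_0\equiv v\cdot u+\beta\}$, with congruences modulo $q$. The density of $P_v$ is $(F_{v,0}+F_{v,1})/2$. If $v\ne v'$, then $(v-v')\cdot u$ is uniform modulo $q$, so $\langle F_{v,\beta},F_{v',\beta'}\rangle=1$. The centered densities are thus orthogonal, with squared norm at most $q$. Since $q2^{-m}\le1/q$, (6) proves the first hiding inequality.

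For the second, let $I_v$ be the set of integers whose quotient by $q$ lies in $W_v$. Put $T_{v,\beta}=F_{v,\beta}\mathbf 1\{v\cdot u+\beta\in I_v\}$. The signed measure $\chi_vP_v$ has density $T_v=(T_{v,0}-T_{v,1})/2$, and $\|T_v\|^2\le q/2$. We have
$$\langle T_{v,\beta},T_{v',\beta'}\rangle=q\,P\big(v\cdot u+\beta\equiv v'\cdot u+\beta',\ \ v\cdot u+\beta\in I_v,\ \ v'\cdot u+\beta'\in I_{v'}\big).$$

Suppose there are coordinates $i,j$ with $(v_i,v'_i)=(1,0)$ and $(v_j,v'_j)=(0,1)$. Condition on all coordinates of $u$ except $u_i$. This fixes $v'\cdot u$ and $g=v\cdot u-u_i$. The variable $v\cdot u+\beta$ is uniform on $\{g+\beta,\dots,g+\beta+q-1\}$.

Changing $\beta$ from $0$ to $1$ replaces the value $g$ by $g+q$. So the conditional probability changes by at most $1/q$, and it changes only if $g\equiv v'\cdot u+\beta'$. That congruence has probability $1/q$, because $u_j$ occurs only on its right side. Hence
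$$|\langle T_{v,0}-T_{v,1},T_{v',\beta'}\rangle|\le1/q,\qquad |\langle T_v,T_{v'}\rangle|\le1/(2q).$$

Such coordinates fail to exist with probability at most $2(3/4)^m\le2/q^2$. Thus $E_{v,v'}|\langle T_v,T_{v'}\rangle|\le2/q$, and (6) completes the proof. ∎

### A.5 Proof of Theorem 5 and Corollary 6

Take $q=\lceil d^{4A+5}\rceil$ and $m=\lceil7\ln q\rceil$. Choose $\zeta=\zeta(A)\in(0,1)$ so that $2\zeta m\ln(32e/\zeta)\le\frac14\ln d$ for all large $d$. Let $k$ be the largest odd integer at most $\zeta m$.

Then $H\le d^{1/4}$. Since $k^2/m=\Omega_A(\ln d)$, Lemma 4 gives $P_v(\chi_v=0)\le d^{-3c}$ for some $c=c(A)\in(0,1/4)$.

Chain $r=t+1\le2d^c$ locks. For large $d$ we have $(r+1)N^2\le d$. Also $q\le2B^9$, so $\lambda^2/4\ge B^{-19}$. Lemma 3 gives margin at least $B^{-19(t+2)}/\sqrt d\ge B^{-60t}$.

For all keys, each class has probability at least $(1-rd^{-3c})(\frac12-d^{-3c})\ge\frac14$. The expected error, averaged over keys, is at least
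$$\tfrac12(1-rd^{-3c})-3r\sqrt{2/q}\,B^2\ge\tfrac12-d^{-2c}-d^{-1}\ge\tfrac12-d^{-c}.$$
Some choice of keys does at least as badly, which proves the theorem.

For the Boolean version, each coordinate of $q^{4k}\sqrt d\,x$ is a nonnegative integer with $O_A(\ln^2d)$ bits. Use these bits as features, omitting the padding. There are at most $d$ of them, and the score is linear in them. Queries are still functions of $z_1,\dots,z_r$, so the argument is unchanged.

For the lower bound in Corollary 6, let $t=\lfloor\ln(1/\gamma)/(60\ln B)\rfloor\le d^c$. If $t\ge1$, Theorem 5 shows that $t$ passes fail. If $t=0$, unlabeled queries cannot distinguish the targets $w$ and $-w$ under the uniform distribution on $\{\pm w\}$. So at least $t+1$ passes are needed.

For the upper bound, the budget in Theorem 2 is at most $(MdR/(\varepsilon\Delta_0))^{C}$ for an absolute constant $C$. Take $M=B^{1/(2C)}$. Then $R\le d$, and the budget is at most $B$ when $A\ge6C$ and $d$ is large. ∎

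### A.6 Proof of Lemma 7 and Theorem 8

We use the relative smoothness argument of Bauschke et al. (2017) and Lu et al. (2018). It suffices to treat one fit, since all fits in a round can share passes.

Replace $\ell$ by its Moreau envelope in $\theta$ with parameter $1/B$. The new loss is convex, 1-Lipschitz and $B$-smooth, and it lies between $\ell-1/(2B)$ and $\ell$. It is enough to minimize it within $1/(2B)$. For this loss define
$$Q(\theta)=E[\ell(\theta;x,1)+\ell(\theta;x,-1)],\qquad V(\theta)=E\,\ell(\theta;x,-s).$$
The objective is $F=Q-V$, and $Q$ does not involve labels.

Write $D_Q(\theta',\theta)=Q(\theta')-Q(\theta)-\nabla Q(\theta)\cdot(\theta'-\theta)$, and similarly for $V$. Because $\rho_0+\rho_1<1$, each label has conditional probability at most $1-\rho$ at every $x$. Therefore
$$0\le D_V\le(1-\rho)D_Q .$$

Put $\xi=\rho/(12B)$ and start at any $\theta_0\in\Theta$. In one pass, compute $g_i$ within $\xi$ of $\nabla V(\theta_i)$. Then use unlabeled queries to find $\theta_{i+1}\in\Theta$ with
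$$(\nabla Q(\theta_{i+1})-g_i)\cdot(\theta_{i+1}-\theta)\le\xi\quad\text{for all }\theta\in\Theta.\tag{7}$$

To do so, apply Frank–Wolfe steps to $Q(\theta)-g_i\cdot\theta$, with gradients accurate to $\xi/8$. Stop when the estimated maximum of the left side of (7) is at most $3\xi/4$. Otherwise the estimated maximizer gives a descent direction with slope at least $\xi/2$ in magnitude. A step of size $\xi/(16B)$ then lowers this $2B$-smooth function by at least $\xi^2/(64B)$. Its range on $\Theta$ has length at most $8$, so polynomially many steps suffice.

Let $\theta^*$ minimize $F$ on $\Theta$. Expanding the definitions gives
$$F(\theta_{i+1})-F(\theta^*)+D_Q(\theta^*,\theta_{i+1})=\big(\nabla Q(\theta_{i+1})-\nabla V(\theta_i)\big)\cdot(\theta_{i+1}-\theta^*)+D_V(\theta^*,\theta_i)-D_V(\theta_{i+1},\theta_i).$$
The right side is at most $3\xi+(1-\rho)D_Q(\theta^*,\theta_i)$. Since $D_Q(\theta^*,\theta_0)\le8$, iteration yields
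$$F(\theta_i)-F(\theta^*)\le8(1-\rho)^i+3\xi/\rho .$$
This is at most $1/(2B)$ for $i=\lceil\rho^{-1}\ln(32B)\rceil$, proving Lemma 7.

An algorithm with $t$ convex rounds and budget $d^A$ thus becomes one with $O(t\ln d)$ passes and budget $d^{A'}$, where the constants depend on $A$ and $\rho$. Theorem 8 follows from Theorem 5 for $A'$, with half its value of $c$. ∎

### A.7 Proof of Theorem 9

We build a lock with $P_v=U$ for every key. The distribution of $x$ in the chain is then fixed and can be given to the algorithm.

**A pattern with vanishing moments.** We use the classical pigeonhole argument for the Prouhet–Tarry–Escott problem. For large $n$, let $k=\lceil10n^2\ln n\rceil$. The power sums of orders $0,\dots,n-1$ of a subset of $\{0,\dots,k-1\}$ take at most $(2k)^{n^2}<2^k$ joint values. Two distinct subsets therefore share them. Their difference is a nonzero pattern $\sigma\in\{-1,0,1\}^k$ with $\sum_j\sigma_jj^l=0$ for $l<n$. Taylor's theorem gives
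$$\Big|\sum_j\sigma_je^{\mathrm i\omega j}\Big|\le k(k|\omega|)^n.\tag{8}$$
Extend $\sigma$ by zero to all integers.

**The lock.** Let $u$ be uniform in $Z=\{0,\dots,q-1\}^m$, and let $v$ be uniform in $\{0,1\}^m$. Set $\chi_v(u)=\sigma_{v\cdot u-o_v}$. Choose the integer offset $o_v$ so that $\chi_v\ne0$ at a most likely value of $v\cdot u$. Then $\alpha\ge1/(mq)$.

Let $\Phi$ list the monomials of degree at most $2k$ in $u/q$, so $N\le(m+1)^{2k}$. Take
$$a=\prod_{j:\sigma_j\ne0}(v\cdot u-o_v-j)^2,$$
and let $p$ be a polynomial of degree less than $k$ in $v\cdot u$ that interpolates the nonzero signs. After scaling, linearity holds for some $\lambda>0$, since there are finitely many keys.

**Hiding.** The first inequality is trivial. For the second, suppose at least $n$ coordinates have $(v_j,v'_j)=(1,0)$ and at least $n$ have $(0,1)$. For $0<|\omega|\le\pi$, we have $|Ee^{\mathrm i\omega u_j}|\le\pi/(q|\omega|)$. Hence, for nonzero $\omega,\omega'\in[-\pi,\pi]$,
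$$\big|Ee^{\mathrm i(\omega v+\omega'v')\cdot u}\big|\le\Big(\frac\pi{q|\omega|}\Big)^n\Big(\frac\pi{q|\omega'|}\Big)^n .$$
Expand both copies of $\sigma$ by Fourier inversion on $[-\pi,\pi]$ and apply (8). This gives $|\langle\chi_v,\chi_{v'}\rangle|\le k^2(\pi k/q)^{2n}$.

If $m\ge8n$, the supposition fails with probability at most $2e^{-m/32}$ by Hoeffding's inequality. In that case the inner product is still at most one in magnitude. By (6), hiding holds with
$$\delta^2=k^2(\pi k/q)^{2n}+2e^{-m/32}.$$

**Parameters.** Take
$$r=1+\Big\lfloor\frac{c\sqrt{\ln d}}{\ln\ln d}\Big\rfloor,\quad q=\lfloor d^{1/(4r)}\rfloor,\quad n=\lceil8(2A+3)r\rceil,\quad m=\lceil32(4A+6)\ln d\rceil .$$
For large $d$, we have $m\ge8n$ and $k=O_A(c^2\ln d/\ln\ln d)$. A small enough $c=c(A)$ therefore gives $N\le d^{1/4}$ and $(r+1)N^2\le d$.

For large $d$ we also have $\pi k/q\le d^{-1/(8r)}$, so $\delta^2\le(k^2+2)d^{-4A-6}$. Finally, $\alpha^r\ge d^{-1/4}m^{-r}\ge d^{-1/2}$. By Lemma 3, some choice of keys forces expected error at least
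$$\tfrac12d^{-1/2}-3r\sqrt{k^2+2}\;d^{-3}\ge1/d .\qquad∎$$
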